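\documentclass[a4paper,10pt]{amsart}

\usepackage{amsthm,amssymb,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\cmplx}{\mathrm{cmplx}}

\title[The curse of parametric complexity]
{A short proof of the curse of parametric complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Neural operators approximate maps between function spaces using finitely many
parameters. Lanthaler and Stuart showed that regularity alone does not keep this
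number small: there are $r$-times Fr\'echet differentiable functionals whose
approximation to accuracy $\epsilon$, on an infinite-dimensional hypercube with decay
rate $\alpha$, requires ReLU networks of size
$\exp(c\epsilon^{-1/((\alpha+1+\delta)r)})$. We give a short proof that uses only
calculus and linear algebra. A counting argument provides, in every dimension, a choice
of signs on the vertices of a cube that no small network reproduces, and one sum of
disjoint bumps interpolates all of these signs. The proof gives explicit constants, and
it replaces $\alpha+1+\delta$ by $\alpha+\delta$. The resulting exponent is optimal up
to the arbitrarily small $\delta>0$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{sec:I}

The subject of this paper is the \emph{curse of parametric complexity} of Lanthaler and
Stuart \cite[Thm.~2.11]{LS}, an exponential lower bound on the size of neural operators
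that approximate a smooth functional. Our aim is to prove it briefly and from first
principles. Subsection~\ref{ssec:cxt} reviews the original argument and related work,
and separates what is new here from what is borrowed. Subsection~\ref{ssec:org} gives
the plan of the paper.

\subsection{Context and Literature Review}
\label{ssec:cxt}

Architectures such as PCA-Net and DeepONet encode an input function by a linear map and
pass the result to a neural network. The theorem of \cite{LS} exhibits a \emph{single}
$C^r$ functional for which every model of this kind, with ReLU activation, must be
exponentially large at \emph{every} small accuracy. The depth, the architecture, the
encoder and the real weights are unrestricted, and all may depend on the accuracy.

Related lower bounds hold in other models. Continuous nonlinear widths of classes of
functionals were estimated by Mhaskar and Hahm \cite{MH} and, in the hypercube setting,
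by Kovachki, Lanthaler and Mhaskar \cite{KLM}. There the parameters must depend
continuously on the target. Lanthaler \cite{L} counts bits instead of real parameters,
and shows that the Lipschitz class requires $\exp(c\epsilon^{-1/\alpha})$ bits on input
sets of metric entropy $\gtrsim\epsilon^{-1/\alpha}$. This anticipates our exponent for
$r=1$. Jiao \cite{J} derives worst-case bounds over anisotropic smoothness classes on a
Hilbert space from known estimates of the pseudo-dimension. Weihs and Schaeffer
\cite{WS} start from the result of \cite{LS} and extend it to families of operators.

The closest earlier argument remains the original one \cite[App.~A.1, A.3]{LS}. It rests
on Yarotsky's lower bounds \cite{Y}, which rely on VC-dimension estimates of
Goldberg--Jerrum type \cite{GJ}, which in turn rely on sign-pattern bounds for
polynomials, such as Warren's \cite{W}. Lanthaler and Stuart first track the dimension
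$D$ through Yarotsky's proof. For each $D$ they then construct, by a recursion over a
doubly exponential sequence of accuracies, a function on $[0,1]^D$ that is hard to
approximate at all small accuracies. Finally they add these functions over dyadic blocks
of coordinates and optimize over $D$.

We keep the restriction to finite-dimensional cubes from \cite{LS}. From \cite{Y} we
keep the use of bumps to store signs, and of one architecture that contains all small
networks. The argument is shortened in two ways.
\begin{enumerate}
\item \emph{Each accuracy is handled by the vertices of one cube.} No function needs to
be hard at all accuracies in a fixed dimension. The finite-dimensional approximation
theory, the recursion and the optimization therefore disappear. The vertices in all
dimensions carry disjoint bumps, so different dimensions do not interact.
\item \emph{A crude count of sign patterns suffices, and can be proved directly.} The
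output of a network is continuous in the weights, and always equals one of finitely many
polynomials in them. It is thus enough to count the regions cut out by a single
polynomial. No VC-dimension bound and no theorem of algebraic geometry is invoked.
\end{enumerate}

The tools are classical. Finding a hard Boolean function by counting goes back to Shannon
\cite{S}, and treating a computation as piecewise polynomial in its parameters is the
method of \cite{GJ}. Lemma~\ref{lem:comp} is a form of Warren's bound \cite{W}. Its proof
adapts a device from the critical point method of Basu, Pollack and Roy
\cite[Ch.~12]{BPR}, namely perturbation by high even powers. The smooth bump on $\ell^p$,
for even $p$, is also well known; see \cite{DGZ}.

\subsection{Organization}
\label{ssec:org}

Section~\ref{sec:cod} fixes the setting, states Theorem~\ref{thm:main}, and deduces it
from two propositions. These are proved in Sections~\ref{sec:signs} and~\ref{sec:interp}.
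Section~\ref{sec:C} concludes. Appendix~\ref{A:sharp}, which plays no part in the proof,
shows that the exponent is essentially optimal. The separate results of \cite{LS} on
Hamilton--Jacobi equations are not considered here.

\section{The Curse of Parametric Complexity}
\label{sec:cod}

Subsections~\ref{ssec:nn} and~\ref{ssec:cube} recall the setting of \cite{LS}. The theorem
follows in Subsection~\ref{ssec:main}.

\subsection{ReLU Neural Networks}
\label{ssec:nn}

Let $\sigma(t)=\max\{0,t\}$. A ReLU network $\Phi:\R^q\to\R$ is a composition of affine
maps, with $\sigma$ applied componentwise between consecutive maps. Its size, written
$\size(\Phi)$, is the number of non-zero weights and biases.

It is convenient to forget the layers. We call $\Psi:\R^D\to\R$ an \emph{$n$-neuron
function} if $\Psi(x)=z_{n+1}$, where
\begin{equation}
\label{eq:net}
z_k=b_k+a_k\cdot x+\sum_{j<k}w_{kj}\,\sigma(z_j),\qquad k=1,\dots,n+1,
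\end{equation}
for some $a_k\in\R^D$ and $b_k,w_{kj}\in\R$.

\begin{remark}
\label{rem:neurons}
If $\size(\Phi)\le n$ and $W:\R^D\to\R^q$ is linear, then $\Phi\circ W$ is an $n$-neuron
function. Indeed, at most $n$ hidden units of $\Phi$ have a non-zero bias or a non-zero
incoming weight. The others return $0$ and can be deleted. Listing the remaining units
layer by layer, and adding unused ones if needed, puts $\Phi$ in the form \eqref{eq:net}.
Composition with $W$ only replaces $a_k$ by $W^{\mathsf T}a_k$.
\end{remark}

\subsection{Hypercubes and Functionals of Neural Network-Type}
\label{ssec:cube}

Let $\cX$ be a real Banach space and let $K\subset\cX$. We write $C^r_b(\cX)$ for the Banach
space of $r$-times continuously Fr\'echet differentiable functionals $\cS:\cX\to\R$ with
\[
\|\cS\|_{C^r}:=\max_{0\le k\le r}\,\sup_{u\in\cX}\|\mathrm{d}^k\cS(u)\|<\infty .
\]

\begin{definition}[Hypercube]
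\label{def:cube}
Let $\alpha>1$. The set $K$ \emph{contains a hypercube $Q_\alpha$} if there are constants
$A,M>0$, unit vectors $e_j\in\cX$ and functionals $e_j^*\in\cX^*$, with
$e_i^*(e_j)=\delta_{ij}$ and $\|e_j^*\|\le M$ for all $i,j\in\N$, such that
\[
Q_\alpha:=\Big\{A\sum_{j=1}^\infty j^{-\alpha}y_je_j \;\Big|\; y_j\in[0,1]\Big\}\subset K.
\]
\end{definition}

\begin{definition}[Functional of neural network-type]
A functional $\cS:\cX\to\R$ is \emph{of neural network-type} if $\cS=\Phi\circ\cL$ on $K$,
for some $q\in\N$, linear map $\cL:\cX\to\R^q$ and ReLU network $\Phi:\R^q\to\R$. The least
value of $\size(\Phi)$ over such representations is denoted by $\cmplx(\cS)$.
\end{definition}

\subsection{Main Theorem}
\label{ssec:main}

\begin{theorem}[Curse of Parametric Complexity]
\label{thm:main}
Let $K\subset\cX$ contain a hypercube $Q_\alpha$. Let $r\in\N$ and $\delta>0$, and put
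$\beta:=(\alpha+\delta)r$. There is a functional $\cS^\dagger\in C^r_b(\cX)$ with the
following property. If $0<\epsilon\le17^{-\beta}$, and $\cS_\epsilon$ is a functional of
neural network-type with
\[
\sup_{u\in K}|\cS^\dagger(u)-\cS_\epsilon(u)|\le\epsilon,
\]
then $\cmplx(\cS_\epsilon)\ge\exp\big(\tfrac17\epsilon^{-1/\beta}\big)$.
\end{theorem}

Taking $1+\delta$ in place of $\delta$ gives \cite[Thm.~2.11]{LS}, with the constants
$c=1/7$ and $\bar\epsilon=17^{-(\alpha+1+\delta)r}$.

The proof tests $\cS_\epsilon$ only at the points $\iota_Dv$ with $v\in\{1,2\}^D$, where
\[
\iota_D:\R^D\to\cX,\qquad \iota_Dx:=\frac A2\sum_{j=1}^Dj^{-\alpha}x_je_j .
\]
These points belong to $Q_\alpha$. We need one fact about networks and one about smooth
functionals.

\begin{proposition}[Hard Signs]
\label{prop:signs}
For each $D\ge16$ there is a map $g_D:\{1,2\}^D\to\{\pm1\}$ such that no
$\lfloor2^{D/4}\rfloor$-neuron function $\Psi$ satisfies $g_D\Psi>0$ on all of $\{1,2\}^D$.
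\end{proposition}

\begin{proposition}[Smooth Interpolation]
\label{prop:interp}
In the setting of Theorem~\ref{thm:main}, let $g_D:\{1,2\}^D\to\{\pm1\}$, $D\ge16$, be
arbitrary maps. Then there is $\cS^\dagger\in C^r_b(\cX)$ such that
\[
\cS^\dagger(\iota_Dv)=D^{-\beta}g_D(v)\qquad\text{for all } D\ge16,\ v\in\{1,2\}^D .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the maps $g_D$ of Proposition~\ref{prop:signs}, and the corresponding $\cS^\dagger$ of
Proposition~\ref{prop:interp}. Put $t:=\epsilon^{-1/\beta}\ge17$, and let $D$ be the largest
integer strictly below $t$. Then $D\ge t-1\ge16t/17\ge16$ and $D^{-\beta}>\epsilon$.

Suppose that $\cS_\epsilon=\Phi\circ\cL$ on $K$. The function
$\Psi:=\Phi\circ(\cL\circ\iota_D)$ satisfies
\[
g_D(v)\Psi(v)=g_D(v)\,\cS_\epsilon(\iota_Dv)\ge D^{-\beta}-\epsilon>0,\qquad v\in\{1,2\}^D,
\]
so it is not a $\lfloor2^{D/4}\rfloor$-neuron function. Since $\cL\circ\iota_D$ is linear,
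Remark~\ref{rem:neurons} gives
\[
\size(\Phi)>2^{D/4}\ge2^{4t/17}\ge e^{t/7}.\qedhere
\]
\end{proof}

\begin{remark}[Operators]
The operator version \cite[Cor.~2.12]{LS} follows with the same constants. Let
$\cY\ne\{0\}$ be a Banach space of functions with continuous point evaluations. Choose a
non-zero scalar component of a point evaluation, rescale it to a functional $\mu$ of norm
one, and pick $\psi\in\cY$ with $\mu(\psi)=1$. If an operator $\cS_\epsilon$ is within
$\epsilon$ of $u\mapsto\cS^\dagger(u)\psi$ on $K$, then $\mu\circ\cS_\epsilon$ is within
$\epsilon$ of $\cS^\dagger$. Hence any representation $\Phi\circ\cL$ of that point value of
$\cS_\epsilon$ has $\size(\Phi)\ge\exp(\frac17\epsilon^{-1/\beta})$.
\end{remark}

\begin{remark}[Optimality]
The question of sharp rates is raised in \cite[Sect.~2.3]{LS}. Theorem~\ref{thm:main} reaches
every exponent $1/\beta$ below $1/(\alpha r)$. By Proposition~\ref{prop:sharp}, its
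conclusion cannot hold in general with an exponent above $1/(\alpha r)$.
\end{remark}

\section{Sign Patterns of ReLU Networks}
\label{sec:signs}

In this section we prove Proposition~\ref{prop:signs}. The count rests on the following
lemma.

\begin{lemma}
\label{lem:comp}
If $P$ is a real polynomial of degree at most $d$ on $\R^m$, then the open set $\{P\ne0\}$
has at most $(2d+1)^m$ connected components.
\end{lemma}

\begin{proof}
Let $U_1,\dots,U_N$ be distinct components. Choose $\eta>0$ so small that
\[
F(\theta):=P(\theta)^2-\eta\sum_{i=1}^m\theta_i^{2d+2}
\]
is positive somewhere in each $U_k$. We have $F\to-\infty$ as $|\theta|\to\infty$, and
$F\le0$ on $\partial U_k$, where $P$ vanishes. So the maximum of $F$ over $\overline{U_k}$ is
attained at a point of the open set $U_k$. This gives a set $Z$ of $N$ distinct critical
points of $F$, on which
\[
\theta_i^{2d+1}=\frac{\partial_i(P^2)(\theta)}{(2d+2)\eta},\qquad i=1,\dots,m.
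\]
The right-hand side has degree less than $2d+1$. Hence a monomial in which some exponent
exceeds $2d$ agrees on $Z$ with a polynomial of lower total degree. By induction on the
degree, every polynomial agrees on $Z$ with a linear combination of the $(2d+1)^m$ monomials
whose exponents are all at most $2d$. Polynomials take arbitrary values on a finite set, so
these monomials span the $N$-dimensional space of all functions on $Z$. Thus $N\le(2d+1)^m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:signs}]
Put $n:=\lfloor2^{D/4}\rfloor$, so that $n\ge D\ge16$. Collect the coefficients of
\eqref{eq:net} in a vector $\theta\in\R^m$, where
\[
m=(n+1)(D+1+n/2)\le2n^2,
\]
and write $\Psi_\theta$ for the resulting function.

For $v\in\{1,2\}^D$ and $s\in\{0,1\}^n$, run the recursion \eqref{eq:net} at $x=v$, with
each $\sigma(z_j)$ replaced by $s_jz_j$. By induction, $z_k$ becomes a polynomial in $\theta$
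of degree at most $k$. Call the last of these polynomials $P_{v,s}$. It is non-zero, because
its derivative in $b_{n+1}$ equals $1$. The product $P:=\prod_{v,s}P_{v,s}$ is therefore
non-zero, and its degree $d$ satisfies
\[
2d+1\le2(n+1)2^{D+n}+1\le8^n .
\]

Since $\sigma(z)\in\{0,z\}$, for every $\theta$ and $v$ there is an $s$ with
$\Psi_\theta(v)=P_{v,s}(\theta)$. So the continuous functions $\theta\mapsto\Psi_\theta(v)$
have no zeros in $\{P\ne0\}$, and their signs are constant on each component of this set.

Call $g:\{1,2\}^D\to\{\pm1\}$ realizable if $g\Psi_\theta>0$ on $\{1,2\}^D$ for some $\theta$.
Such $\theta$ then form a non-empty open set, on which $P$ cannot vanish identically. Every
realizable $g$ is thus the sign pattern of a component of $\{P\ne0\}$. By
Lemma~\ref{lem:comp}, the number of realizable maps is at most
\[
(2d+1)^m\le2^{6n^3}<2^{n^4}\le2^{2^D}.
\]
There are $2^{2^D}$ maps $g$ in all, so one of them is not realizable.
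\end{proof}

\section{Smooth Interpolation on the Hypercube}
\label{sec:interp}

It remains to prove Proposition~\ref{prop:interp}. We place one bump at each test point. The
entries of $v$ are non-zero, so the first vanishing coordinate of $\iota_Dv$ reveals $D$.
This keeps the bumps for different dimensions apart.

\begin{proof}[Proof of Proposition~\ref{prop:interp}]
Constants $C$ below do not depend on $D$ or $v$.

\textbf{Step 1: (One bump)}
Fix an even integer $p>1/\delta$, and $\phi\in C^\infty(\R)$ with $\phi(0)=1$ and $\phi=0$ on
$[3^{-p},\infty)$. Define
\[
\chi(y):=\phi\Big(\sum_{j}y_j^p\Big),\qquad y\in\ell^p .
\]
By H\"older's inequality, $\sum_jy_j^p$ is the diagonal of a bounded $p$-linear form on
$\ell^p$. It is therefore smooth, with each derivative bounded on bounded sets. As $\chi$
vanishes for $\|y\|_{\ell^p}\ge1/3$, it follows that $\chi\in C^r_b(\ell^p)$.

\textbf{Step 2: (Disjoint copies)}
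Put $\lambda_j:=2A^{-1}j^\alpha e_j^*$, and define $T_D:\cX\to\ell^p$ by
\[
T_Du:=(\lambda_1(u),\dots,\lambda_{D+1}(u),0,0,\dots).
\]
Then $\|T_D\|\le2MA^{-1}(D+1)^{\alpha+1/p}$. Regard $v\in\{1,2\}^D$ as an element of $\ell^p$
by appending zeros, so that $T_D\iota_Dv=v$. The functional $B_v(u):=\chi(T_Du-v)$ satisfies
$B_v(\iota_Dv)=1$ and, by the chain rule,
\begin{equation}
\label{eq:bump}
\|B_v\|_{C^r}\le\|\chi\|_{C^r}\max\{1,\|T_D\|\}^r\le CD^{(\alpha+1/p)r}.
\end{equation}
On the closed support of $B_v$ we have $|\lambda_j(u)-v_j|\le1/3$ for all $j\le D+1$. Distinct
$v\in\{1,2\}^D$ and $v'\in\{1,2\}^{D'}$, with $D\le D'$, differ by at least $1$ in some
position $j\le D+1$; if $D<D'$, take $j=D+1$. Hence all the $B_v$ have pairwise disjoint
supports.

\textbf{Step 3: (Summation)}
Set
\[
\cS^\dagger:=\sum_{D\ge16}\ \sum_{v\in\{1,2\}^D}D^{-\beta}g_D(v)\,B_v .
\]
By \eqref{eq:bump}, each term with index $D$ has $C^r$-norm at most $CD^{-(\delta-1/p)r}$,
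which tends to $0$ as $D\to\infty$. Since the supports are disjoint, the norm of a finite sum
of terms is the largest of their norms. The partial sums in $D$ are therefore Cauchy in
$C^r_b(\cX)$, and $\cS^\dagger\in C^r_b(\cX)$. At $\iota_Dv$ only the term containing $B_v$ is
non-zero, and it equals $D^{-\beta}g_D(v)$.
\end{proof}

\section{Conclusions}
\label{sec:C}

The curse of parametric complexity comes down to a comparison of two numbers. A $C^r$
functional on $Q_\alpha$ can store $2^D$ arbitrary signs at amplitude
$D^{-(\alpha+\delta)r}$, simultaneously for all large $D$. A network with $n\ge D$ neurons can
store only $O(n^3)$ signs. This comparison identifies $1/(\alpha r)$ as the critical exponent
under the hypercube assumption. We have not determined whether the lower bound holds at the
critical exponent itself.

\appendix

\section{Optimality of the Exponent}
\label{A:sharp}

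The following upper bound combines a minimum formula in the style of McShane \cite{McS} with
Taylor expansion and approximate multiplication, as used in \cite{Y}.

\begin{proposition}
\label{prop:sharp}
Let $\cX=c_0$ with the supremum norm, and let $K$ be the compact hypercube
$\{u\mid0\le u_j\le j^{-\alpha}\text{ for all }j\}$. For each $\cS^\dagger\in C^r_b(\cX)$ there
is $C>0$ such that, for all $\epsilon\in(0,1]$, some functional $\cS_\epsilon$ of neural
network-type satisfies
\[
\sup_{u\in K}|\cS^\dagger(u)-\cS_\epsilon(u)|\le\epsilon,\qquad
\cmplx(\cS_\epsilon)\le\exp\big(C\epsilon^{-1/(\alpha r)}\big).
\]
\end{proposition}

\begin{proof}
Put $\Lambda:=\|\cS^\dagger\|_{C^r}$ and let $h\in(0,1/2]$. Constants $C$ depend only on
$\alpha$, $r$ and $\Lambda$.

\textbf{Step 1: (A minimum formula)}
Let $J:=\lceil h^{-1/\alpha}\rceil$. Let $G$ consist of the points of $K$ whose first $J$
coordinates are multiples of $h$ and whose other coordinates vanish. Every point of $K$ is
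within $h$ of $G$ and, since $J!\ge(J/e)^J$,
\[
|G|\le\prod_{j\le J}\big(1+j^{-\alpha}/h\big)\le\prod_{j\le J}2(J/j)^\alpha\le(2e^\alpha)^J.
\]
For $\xi\in G$, let $R_\xi$ be the Taylor polynomial of $\cS^\dagger$ at $\xi$ of order $r-1$,
so that $|\cS^\dagger(u)-R_\xi(u)|\le\Lambda\|u-\xi\|^r$. With
$F_\xi(u):=R_\xi(u)+\Lambda\|u-\xi\|^r$, we obtain
\[
\cS^\dagger\le\min_{\xi\in G}F_\xi\le\cS^\dagger+2\Lambda h^r\qquad\text{on }K.
\]
Let $\cL$ be truncation to the first $q:=\lceil h^{-r/\alpha}\rceil\ge J$ coordinates. It maps
$K$ into $K$ and moves each point of $K$ by at most $h^r$. Hence $\min_\xi F_\xi\circ\cL$ is
within $3\Lambda h^r$ of $\cS^\dagger$ on $K$.

\textbf{Step 2: (Realization by a network)}
In the form \eqref{eq:net}, neuron counts add under linear combination and composition. The
absolute value, and the maximum or minimum of two numbers, each take one neuron. A product of
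at most $r$ numbers in $[-1,1]$ can be approximated within $\tau\in(0,1)$ using $C/\tau$
neurons: apply $4ab=(a+b)^2-(a-b)^2$ repeatedly, and interpolate the square piecewise linearly.

In the variables $x_j:=u_j-\xi_j\in[-1,1]$, $j\le q$, the function $F_\xi(\cL u)$ is the sum of
$\Lambda(\max_j|x_j|)^r$ and at most $rq^r$ monomials of degree less than $r$, with
coefficients bounded by $\Lambda$. Taking $\tau=(h/q)^r$, we approximate it within $Ch^r$ using
at most $h^{-C}$ neurons. The minimum over $\xi\in G$ then approximates $\cS^\dagger$ within
$Ch^r$ on $K$, and uses
\[
n\le|G|(h^{-C}+1)\le\exp(Ch^{-1/\alpha})
\]
neurons. An $n$-neuron function on $\R^q$ is a layered ReLU network of size polynomial in
$n+q$: compute one new neuron per layer, and carry the inputs and earlier values forward by
$t=\sigma(t)-\sigma(-t)$. Choosing $h$ to be a sufficiently small constant multiple of
$\epsilon^{1/r}$ completes the proof.
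\end{proof}

\end{document}
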